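# A Short Proof of the Root-Finding Theorem for Projections onto the Intersection of Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto the intersection of an $\ell_1$ ball and an $\ell_{1,q}$ ball ($q=2$ or $\infty$) is a basic step in learning models with two levels of sparsity. Su, Yu and Fei-Fei reduce it to a scalar equation. Their main theorem says that the function in this equation is continuous, piecewise smooth and monotone, and has a unique root. We give a short, self-contained proof that computes no derivative and uses no duality theory. One inequality yields continuity, monotonicity and the correctness of the reduction, and an explicit formula for the inner multiplier yields piecewise smoothness. The uniqueness clause needs a correction. For radii $\tau_1$ and $\tau_2$, it holds unless $(\tau_2/\tau_1)^2$ (for $q=2$) or $\tau_2/\tau_1$ (for $q=\infty$) is an integer greater than one, and we give a counterexample for every such pair. All roots give the same projection, so bisection remains correct in every case.

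## 1. Introduction

Many learning problems call for a model that uses few groups of features, and few features in each group. Bounding both the $\ell_1$ norm and the $\ell_{1,q}$ norm encourages this pattern (Friedman et al., 2010). A projected gradient method for such a problem must evaluate, at every iteration,

$$\mathcal P^{\tau_1,\tau_2}_{(1,q)+1}(\mathbf c)=\arg\min_{\mathbf x}\{\|\mathbf x-\mathbf c\|_2^2 \mid \|\mathbf x\|_{1,q}\le\tau_1,\ \|\mathbf x\|_1\le\tau_2\}.\tag{1}$$

(Su et al., 2012) compute (1) by bisection on an auxiliary function of one variable. Their Theorem 1 ($q=2$) and its analogue, Theorem 2 ($q=\infty$), concern the case where projecting onto a single ball does not solve (1). They assert that on $(0,\max c_{i,j})$ the function is 1) continuous and piecewise smooth, and 2) monotonically decreasing with a unique root.

In this paper we prove these theorems directly. The candidate solution arises from $\mathbf c$ by two shrinking steps, and each step satisfies a one-line inequality. Adding these inequalities at two parameter values shows that the auxiliary function is monotone and Lipschitz. The case of equality shows when two roots can occur.

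Our contribution has two parts. First, we simplify the proof: beyond elementary inequalities and the intermediate value theorem, it uses only the fact that a nonzero real-analytic function on $\mathbb R$ has isolated zeros. Second, we determine exactly the radii for which the uniqueness clause is true. That clause is false for the remaining radii (Sec 5). Every other assertion of the two theorems is proved without restriction.

## 2. Related Work

Projection onto a single ball is well understood. The $\ell_1$ projection is a soft thresholding (Duchi et al., 2008), and the $\ell_{1,\infty}$ projection clips each group (Quattoni et al., 2009). The threshold of an $\ell_1$ projection is known to be a maximum of averages over subsets; see (Condat, 2016) for algorithms built on such averages. We borrow this description in (4).

For the intersection, the proof of (Su et al., 2012) starts from the KKT system. It refers to four appendix lemmas to define one multiplier implicitly, to show that the active sets change finitely often, and to obtain continuity and piecewise smoothness. It then differentiates the auxiliary function on each piece and bounds the derivative by zero. This gives monotonicity in the weak sense, which does not imply uniqueness.

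(Xiang et al., 2013) have a shorter argument for monotonicity when $q=2$. It rests on convex duality, the proximal formula of (Friedman et al., 2010), and a differentiability theorem for optimal value functions. It does not treat piecewise smoothness. (Liu et al., 2019) analyze $q=2$ with one group, and observe that the root may be absent or non-unique. In their two counterexamples a single ball already solves (1), and outside that situation they prove uniqueness for one group.

Two more ideas used below are known. Proposition 1 is an instance of the principle that soft thresholding composes with group shrinkage (Friedman et al., 2010; Yu, 2013). Adding two variational inequalities is the classical proof that projections are firmly nonexpansive (Bauschke & Combettes, 2011). The closest use of it is Lemma 1 of (Wu & Ding, 2026), who derive continuity and monotonicity of the root function for a polyhedron cut by a hyperplane from standard properties of projections. Their piecewise statement needs a polyhedron, which the $\ell_{1,2}$ ball in general is not, and their lemma does not address uniqueness. Our proofs invoke none of these results.

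## 3. Notations and Definitions

A vector $\mathbf v\in\mathbb R^n$ is split into disjoint groups $\widetilde{\mathbf v}_1,\dots,\widetilde{\mathbf v}_g$ with entries $v_{i,j}$, and $\|\mathbf v\|_{1,q}=\sum_i\|\widetilde{\mathbf v}_i\|_q$. The radii $\tau_1,\tau_2$ are positive, and $B_q=\{\mathbf y\mid\|\mathbf y\|_{1,q}\le\tau_1\}$. We write $\mathcal P_{1,q}$ and $\mathcal P_1$ for the projections onto $B_q$ and onto the $\ell_1$ ball of radius $\tau_2$, and $\mathbf x^*$ for the solution of (1). The entrywise positive part is $(\cdot)_+$, and $\mathbf e$ is an all-ones vector.

A point $\mathbf x$ of a set $K$ is the projection of $\mathbf v$ onto $K$ if

$$\langle\mathbf v-\mathbf x,\mathbf y-\mathbf x\rangle\le0\quad\text{for all }\mathbf y\in K,\tag{2}$$

because then $\|\mathbf v-\mathbf y\|_2^2\ge\|\mathbf v-\mathbf x\|_2^2+\|\mathbf x-\mathbf y\|_2^2$.

We call a function *piecewise smooth* if its domain splits into finitely many intervals, on each of which it agrees with a real-analytic function on $\mathbb R$. The multipliers $\lambda_1,\lambda_2$ of (Su et al., 2012) are written $\mu,t$.

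## 4. Root Finding on the $(\ell_1+\ell_{1,q})$-norm Ball

We give the whole proof for $q=2$ in Sec 4.1, and the changes for $q=\infty$ in Sec 4.2.

### 4.1. Root Finding on the $(\ell_1+\ell_{1,2})$-norm Ball

#### 4.1.1. Problem Formulation

Both balls are invariant under sign changes, so we take $\mathbf c\ge0$ and put $M=\max c_{i,j}$. If the projection onto one ball lies in the other, it solves (1). (Su et al., 2012) test for this first, and seek a root only in the remaining case, their Region III:

$$\|\mathcal P_{1,q}(\mathbf c)\|_1>\tau_2,\qquad\|\mathcal P_1(\mathbf c)\|_{1,q}>\tau_1.\tag{3}$$

Since $\|\cdot\|_{1,q}\le\|\cdot\|_1$, the second condition forces $\tau_2>\tau_1$.

#### 4.1.2. Parameterizing the Solution by One Threshold

For $t\ge0$ let $\mathbf u(t)=(\mathbf c-t\mathbf e)_+$ and $r_i(t)=\|\widetilde{\mathbf u}_i(t)\|_2$. Let $\mu(t)$ be the least $\mu\ge0$ with $\sum_i(r_i(t)-\mu)_+\le\tau_1$. This sum is the largest of the sums $\sum_{i\in S}(r_i(t)-\mu)$ over sets $S$ of groups, so

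$$\mu(t)=\max\Big\{0,\ \max_{S\ne\emptyset}\frac{\sum_{i\in S}r_i(t)-\tau_1}{|S|}\Big\}.\tag{4}$$

Shorten each group by $\mu(t)$:

$$\widetilde{\mathbf x}_i(t)=\Big(1-\frac{\mu(t)}{r_i(t)}\Big)\widetilde{\mathbf u}_i(t)\ \text{ if }r_i(t)>\mu(t),\qquad\widetilde{\mathbf x}_i(t)=\mathbf 0\ \text{ otherwise.}\tag{5}$$

Then $\|\mathbf x(t)\|_{1,2}=\sum_i(r_i(t)-\mu(t))_+\le\tau_1$. By minimality, equality holds when $\mu(t)>0$.

**Proposition 1** *For all $t\ge0$ and $\mathbf y\in B_2$,*

$$\langle\mathbf c-\mathbf x(t),\mathbf y-\mathbf x(t)\rangle\le t\,(\|\mathbf y\|_1-\|\mathbf x(t)\|_1).\tag{6}$$

**Proof:** We omit the argument $t$. The entries of $\mathbf c-\mathbf u$ lie in $[0,t]$, and equal $t$ wherever $\mathbf x$ is positive. Hence

$$\langle\mathbf c-\mathbf u,\mathbf y-\mathbf x\rangle\le t\,(\|\mathbf y\|_1-\|\mathbf x\|_1).\tag{7}$$

Each $\widetilde{\mathbf u}_i-\widetilde{\mathbf x}_i$ has length at most $\mu$, and equals $\mu\widetilde{\mathbf x}_i/\|\widetilde{\mathbf x}_i\|_2$ when $\widetilde{\mathbf x}_i\ne\mathbf 0$. Hence

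$$\langle\mathbf u-\mathbf x,\mathbf y-\mathbf x\rangle\le\mu\,(\|\mathbf y\|_{1,2}-\|\mathbf x\|_{1,2})\le0.\tag{8}$$

Add (7) and (8). $\square$

By (2), inequality (8) also says that $\mathbf x(t)=\mathcal P_{1,2}(\mathbf u(t))$.

#### 4.1.3. Determining the Threshold

The auxiliary function is

$$f(t)=\|\mathbf x(t)\|_1-\tau_2.\tag{9}$$

This is the function $f$ of (Su et al., 2012). They define the inner multiplier by $\sum_i(r_i(t)-\mu)_+=\tau_1$, and a nonnegative solution of this equation is necessarily $\mu(t)$. For large $t$ there is no such solution, because $\mathbf u(t)$ is interior to $B_2$. There (4) gives $\mu(t)=0$, the multiplier of a slack constraint. Remark 1 checks that this agrees with their algorithm.

**Theorem 1** *1) $f$ is continuous and piecewise smooth on $[0,M]$.*

*2) $f$ is nonincreasing. Under (3) it has a root, all its roots lie in $(0,M)$, and $\mathbf x(t)=\mathbf x^*$ at every root.*

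*3) Under (3) the root is unique, except possibly when $k=(\tau_2/\tau_1)^2$ is an integer at least $2$ and each nonzero group of $\mathbf x^*$ consists of $k$ equal positive entries and zeros.*

**Proof:** *Monotonicity and continuity.* Let $s<t$. Apply (6) at $t$ with $\mathbf y=\mathbf x(s)$, apply it at $s$ with $\mathbf y=\mathbf x(t)$, and add:

$$\|\mathbf x(s)-\mathbf x(t)\|_2^2\le(t-s)\,(f(s)-f(t)).\tag{10}$$

By Cauchy–Schwarz the left side is at least $(f(s)-f(t))^2/n$. Therefore $0\le f(s)-f(t)\le n(t-s)$.

*Roots.* Since $\mathbf x(0)=\mathcal P_{1,2}(\mathbf c)$, (3) gives $f(0)>0$. Also $f(t)=-\tau_2$ for $t\ge M$. So roots exist and lie in $(0,M)$. At a root, $\mathbf x(t)$ is feasible for (1), and the right side of (6) is nonpositive for every feasible $\mathbf y$. By (2), $\mathbf x(t)=\mathbf x^*$.

*Uniqueness.* At any root $t$, (5) gives

$$c_{i,j}-x^*_{i,j}=t+\mu(t)\,\frac{x^*_{i,j}}{\|\widetilde{\mathbf x}^*_i\|_2}\qquad\text{whenever }x^*_{i,j}>0.\tag{11}$$

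If $s<t$ are both roots, subtraction gives $(\mu(s)-\mu(t))\,x^*_{i,j}/\|\widetilde{\mathbf x}^*_i\|_2=t-s$. So $\mu(s)>0$, and the ratio $x^*_{i,j}/\|\widetilde{\mathbf x}^*_i\|_2$ has the same value $\alpha$ at all positive entries. Each nonzero group thus has exactly $k=\alpha^{-2}$ positive entries, all equal. Hence $\tau_2=\|\mathbf x^*\|_1=\sqrt k\,\|\mathbf x^*\|_{1,2}=\sqrt k\,\tau_1$, and $k\ge2$ because $\tau_2>\tau_1$.

*Piecewise smoothness.* Cut $[0,M]$ at the numbers $c_{i,j}$. On a resulting closed interval $J$, we have $r_i(t)^2=\sum_{j\in A_i}(c_{i,j}-t)^2$ with $A_i=\{j\mid c_{i,j}\ge\max J\}$. If these $c_{i,j}$ are not all equal, the polynomial has no real zero. Otherwise $r_i$ is affine on $J$, and $\widetilde{\mathbf u}_i/r_i$ is constant where defined. In both cases $r_i$ and $\widetilde{\mathbf u}_i/r_i$ extend analytically to $\mathbb R$.

So the $r_i$ and the candidates in the maximum (4), including $0$, form a finite family of analytic functions. Any two of them either coincide or meet at finitely many points of $J$. Cut $J$ at these points. Between consecutive cuts the order of the family is fixed. Thus $\mu$ is a single candidate, the set $\{i\mid r_i>\mu\}$ is constant, and (5) is a single analytic formula. So is $f=\sum_{i,j}x_{i,j}-\tau_2$. $\square$

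By (11), two roots also force a tie between positive entries of $\mathbf c$ in one group. Without such ties, the root under (3) is unique for all radii.

**Remark 1** Under (3), $\mu(t)=0$ implies $f(t)<0$. Otherwise $\mathbf u(t)\in B_2$ and $\|\mathbf u(t)\|_1\ge\tau_2$, so some $t'\ge t$ has $\|\mathbf u(t')\|_1=\tau_2$ and $\mathbf u(t')\in B_2$. The estimate (7) holds for all $\mathbf y\in\mathbb R^n$ with $\mathbf u$ in place of $\mathbf x$, so $\mathbf u(t')=\mathcal P_1(\mathbf c)$ by (2). This contradicts (3). Hence every root has a positive inner multiplier, and the algorithm of (Su et al., 2012) is right to decrease $t$ when it finds no such multiplier.

**Complexity Analysis:** For each size $|S|$, the best set in (4) consists of the longest groups. One evaluation of $f$ therefore costs $O(n+g\log g)$. By (10) and the Lipschitz bound on $f$, we have $\|\mathbf x(s)-\mathbf x(t)\|_2\le\sqrt n\,|t-s|$. After $N$ bisection steps the output is within $\sqrt n\,M2^{-N}$ of $\mathbf x^*$, whether or not the root is unique.

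### 4.2. Root Finding on the $(\ell_1+\ell_{1,\infty})$-norm Ball

For $q=\infty$ the second step clips each group. We set $x_{i,j}=\min(u_{i,j}(t),d_i)$, where $\mu\ge0$ and $\mathbf d\ge0$ satisfy

$$\begin{aligned}&\textstyle\sum_j(u_{i,j}(t)-d_i)_+\le\mu,&&\text{with equality if }d_i>0,\\&\textstyle\sum_id_i\le\tau_1,&&\text{with equality if }\mu>0.\end{aligned}\tag{12}$$

To find a solution, let $d_i$ be the least nonnegative number that satisfies the first inequality. As in (4), it is continuous in $\mu$ and vanishes for large $\mu$. Then take the least $\mu\ge0$ that satisfies the second inequality. Call the result $\mu(t),\mathbf d(t),\mathbf x(t)$. Minimality gives the equalities in (12), and also $d_i(t)=\|\widetilde{\mathbf x}_i(t)\|_\infty$.

**Proposition 2** *Every solution of (12) gives $\mathbf x=\mathcal P_{1,\infty}(\mathbf u(t))$, and (6) holds for all $\mathbf y\in B_\infty$.*

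**Proof:** We have $\mathbf x\in B_\infty$, and $x_{i,j}=d_i$ wherever $u_{i,j}>x_{i,j}$. So for $\mathbf y\in B_\infty$,

$$\langle\mathbf u-\mathbf x,\mathbf y\rangle\le\mu\tau_1=\mu\textstyle\sum_id_i=\langle\mathbf u-\mathbf x,\mathbf x\rangle.$$

The first claim follows from (2). Adding (7), whose proof is unchanged, gives the second. $\square$

Thus $h(t)=\|\mathbf x(t)\|_1-\tau_2$ is the function evaluated in Algorithm 3 of (Su et al., 2012).

**Theorem 2** *Theorem 1 holds for $q=\infty$, with $h$ in place of $f$ and $k=\tau_2/\tau_1$. Moreover, $h$ is piecewise linear.*

**Proof:** Monotonicity, continuity and the claims about roots in part 2) follow from Proposition 2 exactly as before.

*Uniqueness.* Let $s<t$ be roots. If $x^*_{i,j}>0$, then $x^*_{i,j}\le c_{i,j}-t<c_{i,j}-s$, so $x^*_{i,j}=d_i(s)$. The positive entries of a nonzero group are therefore equal; let $k_i$ be their number. In this group $d_i(s)$ and $d_i(t)$ are positive, so $\widetilde{\mathbf u}_i(s)$ and $\widetilde{\mathbf u}_i(t)$ have the same support as $\widetilde{\mathbf x}^*_i$. Now (12) gives $\mu(s)-\mu(t)=k_i(t-s)$. Hence the $k_i$ have a common value $k$, and $\mu(s)>0$. It follows that $\tau_2=k\sum_id_i(s)=k\tau_1$, and again $k\ge2$.

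*Piecewise linearity.* Classify the solutions $(t,\mu,\mathbf d)$ of (12) with $t\in[0,M]$ by the signs of $\mu$, $d_i$, $c_{i,j}-t$ and $c_{i,j}-t-d_i$. Each of the finitely many classes is defined by linear equations and inequalities, and $\mathbf x$ is affine on it. Its image under $(t,\mu,\mathbf d)\mapsto(t,\sum_{i,j}x_{i,j}-\tau_2)$ is a convex subset of the graph of $h$, hence a segment or a point. These images cover the graph. $\square$

**Complexity Analysis:** The bisection error bound is unchanged. Each evaluation is one $\ell_{1,\infty}$ projection, which takes $O(n\log n)$ time (Quattoni et al., 2009).

## 5. Examples

We now show that the exception in both theorems is necessary. Fix an integer $k\ge2$. Scaling $\mathbf c,\tau_1,\tau_2$ together scales the roots, so one example for each $k$ covers all exceptional radii.

### 5.1. An Interval of Roots for $q=2$

Let $\tau_1=\sqrt k$ and $\tau_2=k$. Take three groups of sizes $k$, $1$ and $4k$, whose entries are all $6$, $6$ and $3$ respectively. For $t\le3$,

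$$(r_1,r_2,r_3)=\big(\sqrt k\,(6-t),\ 6-t,\ \sqrt k\,(6-2t)\big).$$

We first check (3). At $t=0$ we have $\mu=11\sqrt k/2>6$. The three groups of $\mathcal P_{1,2}(\mathbf c)$ therefore have entries $1/2$, $0$ and $1/4$, and its $\ell_1$ norm is $3k/2>\tau_2$. The vector $\mathcal P_1(\mathbf c)$ equals $k/(k+1)$ on the first two groups and $0$ on the third. Its $\ell_{1,2}$ norm is $\sqrt k\,(k+\sqrt k)/(k+1)>\tau_1$.

Now let $1\le t\le2$ and $\mu=\sqrt k\,(5-t)$. Then $r_1-\mu=\tau_1$. Moreover $r_3\le\mu$ because $t\ge1$, and $r_2\le\mu$ because $(6-t)/(5-t)\le4/3<\sqrt k$. So $\mu(t)=\mu$, and $\mathbf x(t)$ is $1$ on the first group and $0$ elsewhere. Thus $f$ vanishes on all of $[1,2]$. In particular, $f$ need not be strictly decreasing.

### 5.2. An Interval of Roots for $q=\infty$

Let $\tau_1=1$ and $\tau_2=k$. Take groups of sizes $k$, $1$ and $2k$, again with entries $6$, $6$ and $3$.

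At $t=0$, system (12) is solved by $\mu=16k/3$ and $\mathbf d=(2/3,0,1/3)$, so $\|\mathcal P_{1,\infty}(\mathbf c)\|_1=4k/3>\tau_2$. Also $\|\mathcal P_1(\mathbf c)\|_{1,\infty}=2k/(k+1)>\tau_1$. Hence (3) holds.

For $1\le t\le2$, system (12) is solved by $\mu=k(5-t)$ and $\mathbf d=(1,0,0)$. Thus $h$ vanishes on all of $[1,2]$.
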